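# CAPACITY REQUIREMENTS FOR GRAPH NEURAL NETWORKS UNDER NETWORK CONFOUNDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the embeddings of a graph neural network (GNN) must be to adjust for network confounding. We measure size by capacity $K$, the number of bits in a unit's embeddings summed over layers. Treatments are the least equilibrium of a complete-information game with strategic complements on a bounded-degree network. We suppose the probability that a unit's best response changes after round $s$ is exponentially small in $s$ and at most of order $n(i,s)^{-b}$, where $n(i,s)$ is the size of its $s$-neighborhood. A GNN with random node features then approximates the propensity score with error $K^{-b-1/2}$ up to logarithms, whereas truncating to a neighborhood gives $K^{-b}$. We construct games with uniform shocks and strong peer effects showing that the exponent cannot be improved in general. In these games, for $b\ge1$, the doubly robust estimator retains all the bias of the difference in means if its GNNs have capacity polynomially below $n^{1/(4b+2)}$ and are trained over a class of moderate size. This bias dominates $n^{-1/2}$. In the worst case, polynomial capacity is necessary even under arbitrarily weak peer effects, both in the game and in the linear-in-means model.

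**JEL Codes:** C14, C31, C45

**Keywords:** causal inference, network confounding, graph neural networks, oversquashing, communication complexity

## 1 Introduction

When units select into treatment in response to their peers, the propensity score depends on the entire network and on the covariates of all units. Leung and Loupos (2024) propose to learn it with a GNN. They show that if interference decays with distance, the nuisance functions are close to functions of a neighborhood of radius $O(\log n)$. This is the receptive field of a shallow GNN.

A GNN need not be able to compute every function of its receptive field, since information must reach the ego through the embeddings of intermediate units. Leung and Loupos impose convergence rates on the first stage as a high-level condition. We ask how large the embeddings must be for such rates to be possible in the models that motivate their framework.

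### 1.1 Contributions

Our main result concerns their binary game of complete information, with strategic complements and bounded degrees. Let $b$ be the exponent at which interference decays in neighborhood size (Assumption 1). Approximate sparsity alone yields error $K^{-b}$ at capacity $K$, up to logarithms, and this is the best possible for general selection models. For the game, we construct a GNN with error $K^{-b-1/2}$. We prove a matching lower bound for uniform shocks and a large peer coefficient, when the exponential part of the assumption is not too stringent. It allows arbitrary layer maps, any depth, and node identifiers.

Second, we show that the lower bound affects inference. For $b\ge 1$, we construct a network of maximum degree five on which unconfoundedness, overlap on the target subpopulation, and exponentially decaying interference all hold. Yet a trained first stage of insufficient capacity removes asymptotically none of the confounding bias. The capacity threshold $n^{1/(4b+2)}$ is the one at which the approximation error reaches $n^{-1/4}$.

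Third, we show that the need for polynomial capacity is not due to strong peer effects. With uniform shocks and any peer coefficient in $(0,1)$, worst-case error $\epsilon$ requires capacity polynomial in $1/\epsilon$ under complete information. Under incomplete information, $O(\log^2(1/\epsilon))$ suffices. The linear-in-means outcome model also requires polynomial capacity.

Our lower bounds use constructed networks. They apply to message-passing first stages, not to all estimators.

### 1.2 Related Literature

The closest work is Loukas (2020), who uses communication complexity to bound the product of depth and width for combinatorial tasks such as cycle detection. We borrow his notion of capacity and the standard cut argument. Alon and Yahav (2021) identify the bottleneck known as oversquashing, and Cui et al. (2024) bound the resources needed to simulate the Weisfeiler–Leman (WL) test. We instead bound approximation error when interference must decay, so that distant units can have only small effects.

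Wang et al. (2024) and Chen et al. (2026) derive convergence rates for GNNs when the regression function has a compositional message-passing form. We start from the selection model. Leung and Loupos (2024, §A.1) discuss the restriction of GNNs to the WL class. Random node features remove that restriction (Abboud et al., 2021; Sato et al., 2021) but do not affect our lower bounds. Bhattacharya and Sen (2025) study running-time barriers under interference, while our bounds need no complexity assumption.

The proofs use several known ideas. The upper bound is a two-level Monte Carlo scheme (Giles, 2008) in which only the corrections are communicated. Lemma A.2 is a variance form of the Gap-Hamming lower bound (Chakrabarti and Regev, 2012; Vidick, 2012). Lemma A.3 combines slice functions (Berkowitz, 1982) with the simulation of circuits by threshold dynamics (Goles et al., 2013). Theorem 3 hides cycles across a small cut, as in Frischknecht et al. (2012).

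We set up the model in §2, define capacity in §3, and state the results in §4. Proofs are in the appendix.

Throughout, $\mathbf A$ is an undirected network on $n$ units and $\tilde{\mathbf A}$ is its row normalization, with $0/0=0$. The set $\mathcal N(i,s)$ consists of the units within distance $s$ of $i$, and $n(i,s)$ is its size. Constants $c,C>0$ may change between lines and depend on fixed model parameters.

## 2 Setup

Each unit has an observed index $X_i\in\mathbb R$ and a shock $\nu_i$. Shocks are i.i.d. and independent of the *design* $(\mathbf X,\mathbf A)$, on which we condition unless stated otherwise. For $\beta\ge0$, define best-response dynamics by $D_i^0=0$ and
$$D_i^{s+1}=\mathbf 1\Big\{X_i+\beta\sum_j\tilde A_{ij}D_j^s+\nu_i>0\Big\}.\tag{1}$$
The sequence increases to the least equilibrium $\mathbf D$, which is the treatment vector. This is Example 2 of Leung and Loupos (2024), with the exogenous terms collected in $X_i$. The propensity score is $p_i=\mathbf P(D_i=1)$.

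**Assumption 1** (Decay). For constants $\Delta$, $b>0$, $\rho\in(0,1)$, and $C_0\ge1$, degrees are at most $\Delta$, and for all $i$ and $s\ge1$,
$$\mathbf P(D_i^s\ne D_i)\le C_0\min\{n(i,s)^{-b},\rho^s\}.$$

If neighborhoods grow at most like $\lambda^s$, the second bound implies the first with $b=\log(1/\rho)/\log\lambda$, up to the constant. Thus $b$ compares the decay of interference with the growth of neighborhoods.

Assumption 1 is a dynamic analog of approximate neighborhood interference (ANI; Leung, 2022). Let $D_i^{(s)}$ be $i$'s treatment when the selection model is run on the subnetwork on $\mathcal N(i,s)$. ANI with the same rates is
$$\mathbf P(D_i^{(s)}\ne D_i)\le C_0\min\{n(i,s)^{-b},\rho^s\}\quad\text{for all } i \text{ and } s\ge 1.\tag{2}$$
The designs in Theorems 1(b) and 2 satisfy both conditions.

**Example 1** (Weak Peer Effects). Let shocks be uniform on $(0,1)$ and $0<\beta<1$. Until $i$ adopts, the dynamics coincide with those in which $i$ is held at zero, and these do not depend on $\nu_i$. Hence $D_i^{s+1}\neq D_i$ requires $\nu_i$ to lie in an interval of length $\beta\sum_j\tilde A_{ij}(D_j-D_j^s)$, computed with $i$ held at zero. Holding $i$ at zero amounts to changing $X_i$. Induction on $s$, over all designs, therefore gives $\mathbf P(D_i^s\ne D_i)\le\beta^s$. For $\Delta=3$, Assumption 1 holds with $\rho=\beta$, $b=\log_2(1/\beta)$, and $C_0=3^b$.

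For a subpopulation $\mathcal M_n$ and $\mu_t(i)=\mathbf E[Y_i\mid D_i=t]$, the estimand $\tau$ is the average of $\mu_1(i)-\mu_0(i)$ over $\mathcal M_n$. The doubly robust estimator is
$$\hat\tau=\frac1{|\mathcal M_n|}\sum_{i\in\mathcal M_n}\left(\frac{D_i(Y_i-\hat\mu_1(i))}{\hat p_i}+\hat\mu_1(i)-\frac{(1-D_i)(Y_i-\hat\mu_0(i))}{1-\hat p_i}-\hat\mu_0(i)\right).$$

## 3 Graph Neural Networks

Give each unit a feature $\xi_i$, i.i.d. uniform on $(0,1)$ and independent of everything else. A GNN computes
$$h_i^{(0)}=\Phi_0(X_i,\xi_i),\qquad h_i^{(l)}=\Phi_l\big(h_i^{(l-1)},\{h_j^{(l-1)}:A_{ij}=1\}\big),\qquad f_i=\Phi_{\rm out}(h_i^{(L)}).$$
The braces denote a multiset, the maps are arbitrary, and $h_i^{(l)}$ is a string of $w_l$ bits. The *capacity* is $K=\sum_{l=0}^Lw_l$. For a target $(p_i)$ and a class of designs, the approximation error is
$$\mathcal E(K)=\inf_{\text{capacity}\le K}\ \sup_{(\mathbf X,\mathbf A)}\Big(\frac1n\sum_i\mathbf E(f_i-p_i)^2\Big)^{1/2}.$$
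The maps may depend on the model but not on the design. We prove the lower bounds for every fixed value of $\boldsymbol\xi$, so they also cover unique identifiers.

**Remark 1** (Real Arithmetic). Consider a real-valued GNN with $L$ layers and $H$-dimensional embeddings. Suppose weights and embeddings are bounded by $\Lambda\ge2$, and each map is $\Lambda$-Lipschitz in the sup norm, jointly in inputs and weights. Rounding weights and embeddings to $O(L\log\Lambda+\log n)$ bits changes outputs by at most $1/n$. This covers ReLU networks with sum, mean, standard deviation, minimum, and maximum aggregators. If their total depth is polylogarithmic and their width, inputs, and weights are polynomially bounded, the resulting capacity is $H\,\mathrm{polylog}(n)$.

## 4 Main Results

### 4.1 Approximation Rates

**Theorem 1.** *Let $\mathcal E(K)$ be the approximation error for the propensity score of (1) over all designs satisfying Assumption 1, and let $K$ be sufficiently large.*

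*(a) For any $\beta\ge0$ and any shock distribution, $\mathcal E(K)\le C(K/\log^3K)^{-(b+1/2)}$. This is attained with $O(\log K)$ layers.*

*(b) There is an absolute constant $c_0>0$ such that, if shocks are uniform on $(0,1)$, $\beta\ge5$, $\Delta\ge5$, and $\rho\ge e^{-c_0b}$, then $\mathcal E(K)\ge c(K\log^2K)^{-(b+1/2)}$.*

Some restriction on $\rho$ is needed in (b), since a very small $\rho$ implies Assumption 1 with a larger $b$.

To understand (a), note that a unit can store a neighborhood of about $K$ units. Ignoring the remaining units leaves a bias of order $K^{-b}$. The game can also be simulated, and units need only report the simulations in which their actions differ from the local prediction. These are rare, so $K$ bits carry about $K^{b+1}$ simulations. This estimates the bias to within $K^{-b-1/2}$. The next result shows that ANI alone does not deliver this gain.

**Proposition 1.** *Consider any permutation-invariant selection model $D_i=h_n(i,\mathbf X,\mathbf A,\boldsymbol\nu)$ with i.i.d. shocks and covariates in a fixed finite set. Over designs of degree at most $\Delta$ satisfying (2), $\mathcal E(K)\le C(K/\log^3K)^{-b}$ for large $K$. If $\Delta\ge3$ and $\rho\ge2^{-b/2}$, some such model has $\mathcal E(K)\ge cK^{-b}$.*

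### 4.2 Bias of the Doubly Robust Estimator

Theorem 1 leaves two possibilities open. A GNN trained on the observed network might memorize it, or double robustness might neutralize the approximation error. The next result excludes both for classes of moderate size.

**Assumption 2** (First Stage). For some $\kappa>0$ and $\pi\in(0,1/2)$, $\mathcal F_n$ is a nonrandom family of GNNs with capacity at most $n^\kappa$, outputs in $[\pi,1-\pi]$, and $\log|\mathcal F_n|\le n^{b/(2b+1)}$. The estimates $\hat p,\hat\mu_0,\hat\mu_1\in\mathcal F_n$ may depend on the data in any way. The average in-sample loss of each exceeds that of the best constant in $[\pi,1-\pi]$ by at most $o_p(n^{-1/2})$. The loss is squared or logistic on $\mathcal M_n$ for $\hat p$, and squared on $\{i\in\mathcal M_n:D_i=t\}$ for $\hat\mu_t$.

**Theorem 2.** *Let $b\ge1$ and $\kappa<\kappa'<1/(4b+2)$. There are networks of maximum degree five and distributions of $\mathbf X$ with the following properties. Let $\mathbf D$ and $\mathbf Y$ be generated by (1) with $\beta=5$ from two independent sets of uniform shocks, so that $\tau=0$. Let $\mathcal M_n$ be the units of degree one.*

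*(a) Both stages satisfy Assumption 1 and (2) with $C_0=1$ and $\rho=e^{-c_0b}$. Moreover, $|\mathcal M_n|\asymp n$, and $p_i\to1/2$ uniformly on $\mathcal M_n$.*

*(b) There is a sequence $B_n\asymp n^{-\kappa'(2b+1)}$ such that, under Assumption 2, both $\hat\tau$ and the difference in means on $\mathcal M_n$ equal $(1+o_p(1))B_n$. Probabilities here include the draw of $\mathbf X$. In particular, $\sqrt n(\hat\tau-\tau)\to\infty$ in probability.*

By taking $b$ large, interference decays at any desired exponential rate while degrees remain at most five.

The theorem covers the real-valued ReLU networks of Remark 1, with trimmed outputs, when all layers have width at most $n^{\kappa''}$ for some $\kappa''<\kappa$. Such networks have at most $n^{2\kappa''}\mathrm{polylog}(n)$ weights, so the rounded family satisfies the size restriction. Rounding changes the losses and $\hat\tau$ by $O(1/n)$.

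Conversely, for $\kappa>1/(4b+2)$, Theorem 1(a) approximates all three nuisance functions on these designs with error $o(n^{-1/4})$.

### 4.3 Weak Peer Effects

Consider the linear-in-means model $\mathbf Y=\beta\tilde{\mathbf A}\mathbf Y+\mathbf D+\boldsymbol\varepsilon$ with independently randomized treatments. Then $\mu_1(i)-\mu_0(i)$ equals the own multiplier $M_{ii}$, where $\mathbf M=(\mathbf I-\beta\tilde{\mathbf A})^{-1}$.

**Theorem 3.** *Fix $\beta\in(0,1)$, uniform shocks on $(0,1)$, and the class of all designs of degree at most three. For large $K$:*

*(a) the propensity score of (1) has $K^{-C}\le\mathcal E(K)\le K^{-c}$;*

*(b) the own multiplier has $K^{-C}\le\mathcal E(K)\le K^{-c}$;*

*(c) the propensity score of the incomplete-information game, in which $p_j$ replaces $D_j$ in the best response, has $\mathcal E(K)\le e^{-c\sqrt K}$.*

## 5 Conclusion

Decaying interference limits the depth a GNN needs, but in the worst case a shallow GNN must be polynomially wide. For complete-information games under Assumption 1, we have determined the worst-case exponent. We have not determined the exact exponents in Theorem 3. Our upper bound concerns the size of embeddings and does not show that training finds the approximating GNN.

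## A Supporting Lemmas

**Lemma A.1.** *Fix a network, $\boldsymbol\xi$, a GNN of capacity $K$, and a partition of the units into $\mathcal A,\mathcal B,\mathcal C$. Suppose covariates in $\mathcal A$ are determined by $x$, those in $\mathcal B$ by $y$, and those in $\mathcal C$ are fixed. Let the transcript $\Pi$ list all embeddings of $u$ units, including the endpoints of all links between parts. Then $\Pi$ takes at most $2^{uK}$ values, its level sets are product sets in $(x,y)$, and it determines all embeddings in $\mathcal C$.*

*Proof.* Given a candidate value of $\Pi$, run the GNN separately on each part, reading the embeddings of outside neighbors from the candidate. By induction on the layer, the candidate is correct if and only if each run reproduces the entries belonging to its part. The three conditions depend on $x$, on $y$, and on neither. When they hold, the run on $\mathcal C$ gives the true embeddings. ∎

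**Lemma A.2.** *Let $x,y$ be independent and uniform on $\{\pm1\}^m$, and let $Z=x'y/\sqrt m$. If $\Pi(x,y)$ has product level sets and takes at most $e^B$ values, with $1\le B\le m$, then $\mathbf E[\mathbf E[Z\mid\Pi]^2]\le C\sqrt{B/m}$.*

*Proof.* Condition on a level set $\mathcal X\times\mathcal Y$. Then $x,y$ remain independent. Let $\delta=\log(2^m/|\mathcal X|)$, whose expectation is at most the entropy of $\Pi$ and hence at most $B$. Let $\bar x$ and $\Sigma_x$ be the conditional mean and covariance of $x$. Let $P$ project onto the eigenvectors of $\Sigma_x$ with eigenvalue below one, and put $R_x=P(I-\Sigma_x)$. Then
$$\operatorname{tr}R_x=\mathbf E[\operatorname{tr}P-x'Px\mid\mathcal X]+|P\bar x|^2.$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a fixed projection and uniform $x$,
$$\mathbf P(|x'Px-\operatorname{tr}P|>t)\le2\exp(-c\min\{t^2/m,t\}).$$
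Conditioning inflates this by at most $e^\delta$. Integrating over $t\le m$ bounds the first term by $C\sqrt{m(1+\delta)}$. By Jensen's inequality, $e^{|\bar x|^2}\le e^\delta\,\mathbf Ee^{\bar x'x}\le e^{\delta+|\bar x|^2/2}$, so the second term is at most $2\delta$. Hence $\mathbf E\operatorname{tr}R_x\le C\sqrt{mB}$, and likewise for $y$.

Since $\Sigma_x\succeq I-R_x\succeq0$ and $R_x\succeq0$,
$$\operatorname{Var}(x'y\mid\Pi)\ge\operatorname{tr}\Sigma_x\Sigma_y\ge\operatorname{tr}(I-R_x)(I-R_y)\ge m-\operatorname{tr}R_x-\operatorname{tr}R_y.$$
The claim follows from $\operatorname{Var}(x'y)=m$ and the law of total variance. ∎

**Lemma A.3.** *Let shocks be uniform on $(0,1)$, $\beta\ge5$, $k\ge2$, and $m=\binom{2k}k$. There is a network with $v\asymp mk$ units and maximum degree five, with covariates indexed by $x,y\in\{\pm1\}^m$, such that the following hold for $q=v^{-b}$.*

*(a) It has a partition as in Lemma A.1 with $4k+4$ links between parts. It has $mk$ units of degree one, called leaves, all in $\mathcal C$.*

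*(b) Every leaf has $p_i=\bar p+\sigma Z$, where $\bar p=1/2+q/4$, $Z=x'y/\sqrt m$, and $\sigma\asymp v^{-b-1/2}$.*

*(c) Assumption 1 and (2) hold with $C_0=1$ and $\rho=e^{-c_0b}$.*

*(d) Conditional on an event of probability $1-q$, the leaves' treatments are independent fair coins.*

*Proof.* **Step 1 (Components).** Let $d\le5$ denote a unit's degree. We use the following covariate values.

| Role | $X_i$ | Behavior |
|---|---|---|
| Threshold $\theta\in\{1,2\}$ | $-\beta\theta/d$ | Adopts exactly when at least $\theta$ neighbors have adopted |
| Blocked | $-\beta-1$ | Never adopts |
| Coin | $-\beta/d-1/2$ | Never adopts alone; adopts with probability $1/2$ given one adopting neighbor |
| Trigger | $q-1$ | Adopts alone with probability $q$ |
| Leaf | $-1/2$ | Adopts alone with probability $1/2$, and surely if its neighbor adopts |

A *wire* from $u$ to $u'$ consists of three new units $w_1,w_2,w_3$. Units $w_1,w_2$ have threshold one, and each is linked to $u$ and $w_3$. Unit $w_3$ has threshold two and is also linked to $u'$.

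If $u$ adopts, so does $w_3$ two rounds later. Conversely, $w_3$ can adopt only after $w_1$ or $w_2$, and these only after $u$ or $w_3$. So no unit in the wire adopts before $u$. In an acyclic arrangement of wires, each unit therefore responds only to its incoming wires. This yields AND and OR gates with two inputs and one output, and splitters with one input and two outputs. All have degree at most five.

**Step 2 (Circuit).** The trigger feeds $2k$ coins through a tree of splitters. Let $z\subseteq\{1,\dots,2k\}$ be the set of coins that adopt. Through a splitter, each coin sends one wire to block $\mathcal A$ and one to block $\mathcal B$.

For each sign $\varsigma\in\{\pm1\}$ and each set $S$ of size $k$ or $k+1$, block $\mathcal A$ computes $\mathbf 1\{S\subseteq z\}$ and passes it through a one-input switch. The switch is blocked if $|S|=k$ and $x_S\ne\varsigma$, and it has threshold one otherwise. The block outputs $F^\varsigma$, the OR of the switches of sign $\varsigma$. Block $\mathcal B$ outputs $G^\varsigma$ in the same way using $y$.

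The value $(F^+\wedge G^+)\vee(F^-\wedge G^-)$ is then sent through splitters along $mk$ wires, each ending in a leaf. All units outside the blocks form $\mathcal C$, and a wire belongs to the part containing its source. With balanced trees, the circuit has size of order $mk$ and depth $O(k)$. This proves (a).

**Step 3 (Propensity score).** Given that the trigger adopts, $z$ is uniform. The circuit's value is $0$ if $|z|<k$, $1$ if $|z|>k$, and $\mathbf 1\{x_z=y_z\}$ if $|z|=k$. Its conditional mean is $(1+4^{-k}x'y)/2$. A leaf thus has
$$p_i=\frac12+\frac q4(1+4^{-k}x'y).$$
Since $4^k\asymp m\sqrt k$, we obtain (b). If the trigger does not adopt, only leaves adopt, and they do so in round one. This gives (d).

**Step 4 (Decay).** The convergence time and the diameter are at most $Ck$ for an absolute $C$. Hence $\mathbf P(D_i^s\ne D_i)\le q\mathbf 1\{s<Ck\}$.

The same bound holds for $D_i^{(s)}$. Indeed, suppose the trigger's shock is too low for it to adopt alone. Then only leaves adopt in round one on $\mathcal N(i,s)$. The neighbor of each such leaf retains all its links, so nothing further happens. The exception is when $i$ is a leaf and $s=1$, in which case $i$'s own action is still unchanged.

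Finally, $q\le n(i,s)^{-b}$, and $q\le2^{-bk}\le e^{-c_0bs}$ for $s<Ck$. This proves (c). ∎

## B Proofs of Main Results

**Proof of Theorem 1(a).** Let $v$ be a large integer and $\epsilon=v^{-b-1/2}$. Set $T=\lceil\log\epsilon/\log\rho\rceil$ and $N=(\Delta+1)^{2T}$. Let $Q=2^t$ be the least power of two exceeding $N^2/\epsilon^2$. Both $T$ and $t$ are $O(\log v)$.

*Step 1 (Simulated shocks).* A shock matters only through the number of adopting neighbors the unit requires. The law of this threshold is determined by $X_j$ and the degree. The input layer stores this law for each degree up to $\Delta$, with probabilities rounded to multiples of $1/Q$. Rounding changes the law of a unit's first $T$ actions by $O(N/Q)=O(\epsilon^2)$ in total variation.

From $\xi_j$, the input layer also extracts a uniform identifier in the field with $Q$ elements, and an independent uniform polynomial of degree below $t$ over that field. The value of the polynomial at the $a$th field element generates $j$'s threshold in simulation $a$. Thresholds are independent within a simulation, and any $t$ simulations are independent. Write $D_j^s(a)$ for the simulated actions.

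*Step 2 (Local records).* The $s$-record of $j$ lists the input data of the units in $\mathcal N(j,s)$ and the links with an endpoint in $\mathcal N(j,s-1)$. When identifiers are distinct, it can be assembled from the $(s-1)$-records of $j$ and its neighbors. It determines $D_j^{s'}(a)$ for all $a$ and $s'\le s$.

In $T$ layers, unit $j$ computes its record of radius $r_j=\max\{s\le T:n(j,s)\le v\}$. The required records are available because $n(j',s-1)\le n(j,s)$ for each neighbor $j'$. If $r_j<T$, then $n(j,r_j)>v/(\Delta+1)$. By monotonicity and Assumption 1, in all cases
$$\mathbf P\big(D_j^T(a)\ne D_j^{r_j}(a)\big)\le C_1v^{-b}.\tag{B.1}$$

*Step 3 (Corrections).* Let $M=\lceil v^{b+1}\rceil$. In the $s$th of $T$ further layers, unit $j$ stores its record and the list of $a\le M$ with $D_j^s(a)\ne D_j^{\min\{s,r_j\}}(a)$. These determine $D_j^s(a)$ for every $a\le M$, so each layer can compute the next round of best responses.

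Allow $R=\lceil4C_1v\rceil+t$ entries per list. The lists increase in $s$, so let $N_j$ be the length of the last one. By $t$-wise independence and (B.1),
$$\mathbf P(N_j\ge R)\le\mathbf E\binom{N_j}t\Big/\binom Rt\le\left(\frac{MC_1v^{-b}}{R-t}\right)^t\le\frac1Q.$$
Outside an event of probability $O(\epsilon^2)$, identifiers are distinct and no list overflows in $\mathcal N(i,2T)$. Unit $i$'s computation is then correct.

*Step 4 (Output).* With $M'=\lceil\epsilon^{-2}\rceil$, unit $i$ outputs
$$\frac1{M'}\sum_{a\le M'}D_i^{r_i}(a)+\frac1M\sum_{a\le M}\big(D_i^T(a)-D_i^{r_i}(a)\big),$$
clipped to $[0,1]$. The displayed quantity has bias at most $C_0\rho^T+O(\epsilon^2)=O(\epsilon)$. Its two terms have variances at most $\epsilon^2$ and $C_1v^{-b}/M\le C_1\epsilon^2$. Including the failure event, the mean squared error is $O(\epsilon^2)$.

Each of the $2T+1$ embeddings has $O(v\log^2v)$ bits. We may therefore take $v\asymp K/\log^3K$. ∎

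**Proof of Theorem 1(b).** Use Lemma A.3 with the least $k$ such that $m/k\ge C'K$, for a large constant $C'$. Then $v\asymp K\log^2K$. Fix $\boldsymbol\xi$ and draw $x,y$ uniformly. By Lemma A.1, the output of each leaf is a function of a transcript with $O(kK)$ bits. By Lemma A.2,
$$\mathbf E(f_i-p_i)^2\ge\sigma^2\,\mathbf E\operatorname{Var}(Z\mid\Pi)\ge\sigma^2/2.$$
Leaves form a constant fraction of the units. Averaging over $\boldsymbol\xi$, some $(x,y)$ has error at least $c\sigma$. ∎

**Proof of Proposition 1.** For the upper bound, use Step 2 above with covariates and identifiers as the input data. The record determines the subnetwork of radius $r_i-1$. Output $\mathbf P(D_i^{(r_i-1)}=1)$, which has error $O(v^{-b})$ by (2).

For the lower bound, take a complete binary tree with $2m$ terminal nodes and $v=4m-1$ units. Covariates mark the root and distinguish left from right children. They also attach signs $x$ and $y$ to the terminal nodes of the two halves. Let $\tilde Z$ be $Z$ clipped to $[-10,10]$. With uniform shocks, set $D_i=\mathbf 1\{\nu_i\le1/2+v^{-b}\tilde Z/40\}$ if $i$'s component is such a tree, and $D_i=\mathbf 1\{\nu_i\le1/2\}$ otherwise.

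No proper neighborhood of such a tree is again such a tree. The left side of (2) is therefore at most $v^{-b}\mathbf 1\{s<2\log_2(2m)\}$, so (2) holds.

Apply Lemmas A.1 and A.2 to the embeddings of the root, its children, and $i$, with $m\asymp K$ sufficiently large. Then $\mathbf E\operatorname{Var}(Z\mid\Pi)\ge1/2$. Also $\mathbf E(Z-\tilde Z)^2\le\mathbf EZ^4/100\le0.03$. Hence $\mathbf E\operatorname{Var}(\tilde Z\mid\Pi)\ge c$, and every unit has mean squared error at least $cv^{-2b}$. ∎

**Proof of Theorem 2.** Choose $k$ so that $v\asymp n^{\kappa'}$. Take $J=\lfloor n/v\rfloor$ disjoint copies of the network in Lemma A.3, each with an independent uniform $(x,y)$. Leave the remaining units isolated. Part (a) follows from the lemma. With $S=n^{b/(2b+1)}$, we have
$$kn^\kappa/m\to0,\qquad S/J=o(\sigma^2),\qquad n^{-1/2}=o(\sigma^2).$$

Fix $\boldsymbol\xi$. Let $U_i=D_i-\bar p$ and $V_i=Y_i-\bar p$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm that average over $\mathcal M_n$.

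*Step 1 (A uniform bound).* Let $g$ range over the arrays obtained by applying a fixed uniformly bounded function, unit by unit, to the outputs of three members of $\mathcal F_n$. We claim that for $W\in\{U,V,UV\}$,
$$\sup_g\frac{|\langle g,W\rangle|}{\sigma^2+\|g\|^2}=o_p(1).\tag{B.2}$$

Let $\|g\|_*^2=\mathbf E\|g\|^2$. Both $\langle g,W\rangle$ and $\|g\|^2$ are averages of $J$ independent bounded terms, whose second moments average to at most $C\|g\|_*^2$. There are at most $e^{3S}$ arrays. By Bernstein's inequality, with probability tending to one, all of them satisfy
$$|\langle g,W\rangle-\mathbf E\langle g,W\rangle|\le C\big(\|g\|_*\sqrt{S/J}+S/J\big),\qquad\|g\|_*^2\le2\|g\|^2+CS/J.$$

It remains to bound the means. Given $\mathbf X$, both $U_i$ and $V_i$ have mean $\sigma Z$, where $Z$ belongs to $i$'s copy. The value $g_i$ is a function of three transcripts of that copy, whose joint level sets are product sets. Lemma A.2 and the Cauchy–Schwarz inequality give
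$$|\mathbf E\langle g,U\rangle|+|\mathbf E\langle g,V\rangle|\le C\sigma(kn^\kappa/m)^{1/4}\|g\|_*.$$
The product $U_iV_i$ has conditional mean $\sigma^2Z^2$, so $|\mathbf E\langle g,UV\rangle|\le\sqrt3\sigma^2\|g\|_*$. All three means are $o(\sigma)\|g\|_*$, which proves (B.2).

*Step 2 (The first stage is nearly constant).* Let $a=\hat p-\bar p$ and $e_t=\hat\mu_t-\bar p$. The squared loss of $\hat p$ minus that of $\bar p$ is $\|a\|^2-2\langle a,U\rangle$. For logistic loss, Pinsker's inequality shows that the difference is at least
$$2\|a\|^2-\langle\operatorname{logit}\hat p-\operatorname{logit}\bar p,\,U\rangle.$$
In either case, Assumption 2 and (B.2) imply $\|a\|=o_p(\sigma)$.

For $\hat\mu_1$, the loss difference normalized by $|\mathcal M_n|$ is
$$\langle D,e_1^2-2e_1V\rangle=\bar p\|e_1\|^2+\langle e_1^2,U\rangle-2\bar p\langle e_1,V\rangle-2\langle e_1,UV\rangle.$$
Thus $\|e_1\|=o_p(\sigma)$ by (B.2). The same argument applies to $e_0$.

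*Step 3 (The estimator).* Put $\omega=1/(\hat p(1-\hat p))$, $\bar\omega=1/(\bar p(1-\bar p))$, and $e=e_1/\hat p+e_0/(1-\hat p)$. Then
$$\hat\tau=\langle U-a,\omega V-e\rangle=\bar\omega\langle U,V\rangle+\langle\omega-\bar\omega,UV\rangle-\langle e,U\rangle-\langle a\omega,V\rangle+\langle a,e\rangle.$$
The last four terms are $o_p(\sigma^2)$ by Steps 1 and 2.

The term $\langle U,V\rangle$ has mean $\sigma^2$. For distinct leaves in one copy, Lemma A.3(d) gives $|\mathbf E[U_iU_j\mid\mathbf X]|\le2q$. Since $\mathbf D$ and $\mathbf Y$ are conditionally i.i.d.,
$$\operatorname{Var}\langle U,V\rangle\le J^{-1}\big((mk)^{-1}+4q^2\big)=O(1/n).$$
Hence $\hat\tau=(1+o_p(1))4\sigma^2$.

The difference in means is $(\langle U,V\rangle-\bar U\bar V)/(\bar D(1-\bar D))$, where bars on these variables denote averages over $\mathcal M_n$. Since $\bar U$ and $\bar V$ are $O_p(J^{-1/2})$, it has the same expansion. Take $B_n=4\sigma^2$. ∎

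**Proof of Theorem 3.** The upper bound in (a) follows from Example 1 and Theorem 1(a). For (b), the $s$-record determines $M_{ii}$ to within $\beta^{s+1}/(1-\beta)$, and Step 2 of that proof collects it for some $s\asymp\log K$.

For (c), the propensity scores solve
$$p_i=\min\Big\{1,\Big(1+X_i+\beta\sum_j\tilde A_{ij}p_j\Big)_+\Big\}.$$
This map is a $\beta$-contraction, and $X_i$ may be clipped to $[-2,0]$. Iterating $L$ times with $O(L)$-bit numbers gives error $O(\beta^L)$ at capacity $O(L^2)$. We turn to the lower bounds.

*Step 1 (The networks).* Let $k=2^r\in(8K,16K]$ and $a=C_2r$, for an integer $C_2\ge10$ chosen below. Take $k$ rows and $k$ columns, each labeled by $\{0,1\}^r$. Give each row and each column a *double tree*. It consists of a left and a right complete binary tree of depth $r$, with their roots linked and their terminal nodes labeled by their binary addresses.

For each row–column pair $e=(u,u')$, join node $u'$ of $u$'s left tree to node $u$ of the left tree of $u'$ by a path of length $2a$. Do the same for the right trees. Call the resulting graph $\mathbf B$. Its degrees are two and three. The two paths of $e$ lie on a cycle $\mathcal O_e$ of length $\ell=4r+4a+2$.

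For $x\in\{\pm1\}^{k^2}$, form a double cover of $\mathbf B$. Duplicate each node and replace each link by two parallel links. If $x_e=-1$, cross the two copies of the first link on the left path of $e$. This is our network, and it has $O(k^2a)$ units.

Let $i$ be a copy of the midpoint $o$ of the right path of $e$. We show that each target at $i$ equals a value depending only on $x_e$, plus a remainder. The two possible values differ by a gap of at least $k^{-C}$, and the remainder is less than a quarter of the gap.

*Step 2 (The game).* Set $X_j=\alpha-1$ for all $j$, where $\alpha=(1-\beta)/2$. As in Example 1, $p_i=\alpha+\beta\sum_j\tilde A_{ij}p_j^{-i}$, where $p_j^{-i}$ is computed with $i$ held at zero. Iterating gives the known path formula (Goyal et al., 2011)
$$p_i=\alpha\sum_{(i_0=i,\dots,i_t)}\ \prod_{j<t}\frac\beta{\deg i_j},$$
where the sum runs over self-avoiding walks. These correspond to the non-backtracking walks from $o$ in $\mathbf B$ whose lifts are self-avoiding.

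A cycle of $\mathbf B$ other than $\mathcal O_e$ either uses at least four paths or is some $\mathcal O_{e'}$ at distance at least $a$ from $o$. Since $8a\ge\ell+a$, a walk from $o$ of length below $\ell+a$ traces no such cycle. Its contribution therefore depends only on $x_e$.

If $x_e=1$, the lift of such a walk is self-avoiding exactly when the walk is. If $x_e=-1$, all of those walks still count, and so does the walk once around $\mathcal O_e$. That cycle has $4r$ nodes of degree three, so the gap is at least
$$\alpha(\beta/2)^\ell(2/3)^{4r}\ge\alpha(\beta/2)^\ell k^{-3}.$$

Each visit to a double tree offers at most $4k$ continuations. There are thus at most $2(4k)^{1+t/(2a)}$ non-backtracking walks of length $t$, each of weight at most $(\beta/2)^t$. Since $\ell+a\le6a$, those with $t\ge\ell+a$ contribute at most $C\alpha(\beta/2)^{\ell+a}k^4$. The ratio to the gap is at most $C2^{-a}k^7\to0$.

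*Step 3 (The multiplier).* The entry $M_{ii}$ sums the weights $\prod_j\beta/\deg i_j$ over closed walks at $o$ whose lifts are closed. Group these walks by their non-backtracking reductions. On the universal covering tree of $\mathbf B$, let $F(u,u')\in[\beta/3,\beta]$ be the total weight of first-passage walks from $u$ to its neighbor $u'$. Decomposing at first-passage times shows that a group has weight $\Gamma\prod F(u,u')$. The product runs over the steps of the reduced walk, and $\Gamma\ge1$ is the weight of closed walks at $o$ in the tree.

The automorphisms of $\mathbf B$ act transitively on the directed connecting paths: one can translate labels, exchange rows with columns, and exchange left with right. The product of $F$ along such a path is therefore a common value $\phi\in[(\beta/3)^{2a},\beta^{2a}]$. The products along first halves also agree, as do those along second halves.

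A nonempty reduced walk with $j$ visits to double trees covers $j-1$ full paths, one first half, and one second half. Its group has weight at most $\Gamma\phi^j$, and there are at most $2(2k)^j$ such walks. None has $j=1$. Those with $j=2$ are the two orientations of $\mathcal O_e$, which count exactly when $x_e=1$.

The gap is thus at least $2\Gamma\phi^2(\beta/3)^{4r+2}$. For $C_2$ large, the remainder is at most $4\Gamma(2k\phi)^3$, and its ratio to the gap tends to zero.

*Step 4 (Counting).* Suppose a GNN has error at most $k^{-C_3}$ on all these networks, for a large $C_3$. By Markov's inequality, with probability at least $1/2$, every output is within a quarter of the smallest gap of its target. The outputs in the right half then reveal all of $x$.

Given $\boldsymbol\xi$, those outputs are determined by the embeddings of the $4k$ copies of left roots, which have $4kK$ bits. A uniform $x$ is therefore recovered with probability at most $2^{4kK-k^2}<1/2$, a contradiction. ∎
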